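# Minimax Limits of the Weighted Pseudo-likelihood Approach to Covariate-dependent Graphical Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted pseudo-likelihood approach of Dasgupta et al. (2023) estimates each individual's Gaussian graph by reweighting the sample, as a substitute for hierarchical modeling. We determine how accurate this approach can be when the covariate-dependent weights, the prior and the post-processing are all optimized. The main tool is an information inequality: a weighted pseudo-likelihood in $p$ variables is worth at most one linear smoother plus $O(p)$ observations.

We apply it, under truncated squared Frobenius loss, to precision matrices of bounded spectrum and degree $s\le\sqrt p$ that vary only within a block of $d\le s+1$ variables. Let $\kappa=ps\log p\le n$ and $\rho=d(d+\log p)$. For an interior individual of an equispaced design and twice differentiable dependence, the minimax rate is $\kappa/n+(\rho/n)^{4/5}$. The restriction to one weighting adds a term of exact order $\min\{(\kappa/n)^{4/5},\rho/p\}$, while two weightings lose nothing. For bounded $s,d$ and $p=n^a$, one weighting loses a polynomial factor when $0<a<1/2$ and only a constant when $1/2\le a<1$. We also find the exact rates for a discrete covariate. Finally, on an explicit class whose edges have unequal curvature, the best rate with any fixed number $k$ of weightings is $n^{-4/5+4/(25k)}$, although $n^{-4/5}\log n$ is attainable.

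## 1 Introduction

A Gaussian graphical model records the conditional dependence among $p$ variables in the nonzero pattern of a precision matrix. In a heterogeneous study it is natural to let this matrix depend on a covariate, so that the observations are independent with

$$x_i\sim\mathcal N\big(0,\Sigma(z_i)\big),\qquad \Sigma(z)=\Omega(z)^{-1},\qquad i=1,\dots,n.\tag{1}$$

Dasgupta et al. (2023) estimate the graph of individual $l$ from a weighted pseudo-likelihood (W-PL), which gives more weight to individuals whose covariates are near $z_l$. They argue that this keeps the benefits of a hierarchical model while allowing each graph to be fitted separately. They support the argument with variational risk bounds for continuous, discrete and irrelevant covariates.

A principal benefit of a hierarchical model is partial pooling. Edges common to everyone are learned from all $n$ observations, and only the edges that vary are learned locally. A W-PL applies the same weights to every edge. The cost of doing so is not obvious, since the weights can be chosen in many ways and the pseudo-likelihood can be processed nonlinearly. In this article we compute that cost up to constants.

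### 1.1 Current Literature

Kernel-weighted estimators of varying graphs were studied by Zhou et al. (2010) and Qiu et al. (2016), among others. Wang and Kolar (2014) and Yang and Peng (2020) couple many local fits through a group penalty. The risk bounds of Dasgupta et al. (2023) are upper bounds in a Rényi-type divergence that itself depends on the weights.

The closest negative result is due to Fan and Zhang (1999). They showed that local least squares with one bandwidth is suboptimal for varying coefficients of different smoothness, and repaired it with a two-step method. Chen and Feng (2026) exhibit a gap in transfer classification that survives optimizing the weights of a prescribed fit. In both works the fitting rule is fixed, so one could hope to close the gap by processing the same weighted criterion differently. Our lower bounds rule this out in low dimension, and our upper bounds show that it is possible in high dimension. We know of no earlier minimax rate over all weights and all uses of a weighted pseudo-likelihood.

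For unrestricted estimators, Li et al. (2020) obtained minimax rates for transfer learning in graphical models. Our unrestricted rates have a similar form and serve only as benchmarks. The idea of pooling first and correcting afterwards comes from that literature; see also Bastani (2021).

### 1.2 Proposed formulation

A W-PL sees the data only through one weighted Gram matrix. We therefore study all estimators based on $k$ such matrices, with arbitrary real weights that may depend on the covariates but not on the responses. There are three main results.

**An information inequality:** For Gaussian observations with bounded spectra, $k$ weighted Gram matrices carry no more information about a change in covariance than $k$ linear smoothers and $p$ observations, up to a factor depending on $k$.

**Exact rates for one weighting:** For sparse graphs that vary within one block, with $ps\log p\le n$, we give matching upper and lower bounds for equispaced and for discrete covariates. The best risk of a single weighting is not monotone in $p$. It reaches the unrestricted rate once $p$ is large enough.

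**No fixed number of weightings suffices:** On one explicit class of graphs, every additional weighting improves the optimal rate by a power of $n$.

Section 2 defines the estimators, Section 3 gives the information inequality, and Section 4 gives the rates. Assumptions and proofs are in the Appendices.

## 2 Estimators based on weighted pseudo-likelihoods

Fix an individual $l$ and scalar weights $w_1,\dots,w_n$. Let $a_j\in\mathbb R^p$ have entry $1$ in position $j$ and entries $-\beta_j$ elsewhere. The W-PL is proportional to

$$\prod_{j=1}^p\prod_{i=1}^n\exp\Big\{-\frac{w_i(x_{ij}-x_{i,-j}^{\mathsf T}\beta_j)^2}{2\sigma^2}\Big\}=\exp\Big\{-\frac1{2\sigma^2}\sum_{j=1}^pa_j^{\mathsf T}\Big(\sum_{i=1}^nw_ix_ix_i^{\mathsf T}\Big)a_j\Big\}.$$

Hence the posterior under any prior is a function of $\sum_iw_ix_ix_i^{\mathsf T}$. So are its fractional and variational versions and any symmetrized output.

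More generally, take deterministic $w_1,\dots,w_n\in\mathbb R^k$ and put

$$S=(S_1,\dots,S_k),\qquad S_a=\sum_{i=1}^nw_{ia}x_ix_i^{\mathsf T}.$$

A *$k$-weighting estimator* is any measurable, possibly randomized, function of $S$. The weights may be negative, and they may depend on the covariates, on $l$ and on the parameter class.

The case $k=1$ contains W-PL with hyperparameters that are fixed or tuned on the individual's own pseudo-likelihood. It also contains the estimator of Zhou et al. (2010) with fixed tuning. Larger $k$ covers local polynomial node-wise regression, and any rule that selects among $k$ bandwidths by comparing their pseudo-likelihoods.

For a class $\mathcal F$ of functions $\Omega(\cdot)$, define

$$R_k(\mathcal F)=\inf_{w}\ \inf_{\hat\Omega=\hat\Omega(S)}\ \sup_{\Omega\in\mathcal F}\ \mathbf E\min\big\{1,\|\hat\Omega-\Omega(z_l)\|_F^2\big\}.$$

Let $R_*(\mathcal F)$ be the same quantity when $\hat\Omega$ may use all the data. Truncating the loss only strengthens the lower bounds.

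We write $\|\cdot\|_2$ for the Euclidean and operator norms, and $\mathcal P$ for the symmetric $p\times p$ matrices with eigenvalues in $[1/2,2]$. Constants in $\lesssim$ and $\asymp$ are absolute unless a dependence on $k$ is indicated.

## 3 An information inequality

Let $f\in\mathbb R^n$ and let $\Delta$ be symmetric. Suppose that $\Sigma_i$ and $\Sigma_i+f_i\Delta$ lie in $\mathcal P$ for all $i$. For $t\in[0,1]$, let $\mathbf E_t$ denote expectation when the $x_i\sim\mathcal N(0,\Sigma_i+tf_i\Delta)$ are independent.

**Theorem 1.** *Let $p\ge2$ and $w_1,\dots,w_n\in\mathbb R^k$. There is a $k\times n$ matrix $U$ with $\|U\|_2\le1$, depending only on $p$ and the weights, with the following property. For all $(\Sigma_i)$, $f$ and $\Delta$ as above, all $q\in[2,p]$ and all measurable $\psi=\psi(S)$ with values in $[0,1]$,*

$$\big|(\mathbf E_1\psi)^{1/q}-(\mathbf E_0\psi)^{1/q}\big|\le C_k\|\Delta\|_F\sqrt{\frac{\mathcal I(f)}q},\qquad \mathcal I(f)=\|Uf\|_2^2+p\|f\|_\infty^2 .\tag{2}$$

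*If $\psi$ may depend on all the data, the inequality holds with an absolute constant and $\mathcal I(f)=\|f\|_2^2+q\|f\|_\infty^2$.*

The quantity $\mathcal I(f)$ is an effective sample size for a change with profile $f$. Passing to $S$ replaces $f$ by the $k$ linear functionals $Uf$, apart from a remainder worth $p$ observations. The matrix $U$ is the same for every $\Delta$, and hence for every edge. Taking $q$ of order $\log p$ gives the sharp logarithmic factors below.

The remainder reflects a real effect. Give weight $1$ to $m<p$ individuals and a very small weight to everyone else. The leading $m$ eigenpairs of $S$ then reveal the sample covariance of the first group. The restriction of $S$ to the orthogonal complement reveals a compressed sample covariance of the second group. Thus one weighting can carry a local summary and a pooled summary at once. The matching upper bound in Theorem 3 shows that the order $p$ in (2) cannot be reduced.

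## 4 Minimax risk bounds

In Sections 4.1–4.3, $\Omega(z)\in\mathcal P$ has degree at most $s$, and only its entries in an unknown $d\times d$ principal block depend on $z$. The continuous-covariate simulations of Dasgupta et al. (2023) have this block structure with $d=3$. The complexities of the whole graph and of the varying block are

$$\kappa=ps\log p,\qquad \rho=d(d+\log p).$$

We require $s\le\sqrt p$, $2\le d\le s+1$, $\kappa\le n$, and $p$ larger than an absolute constant. These are Assumptions S and T of Appendix A.

### 4.1 Continuous covariate-dependent model

Here the design is equispaced, $z_l\in[1/4,3/4]$, and the first two derivatives of $\Omega$ are bounded in Frobenius norm (Assumption C).

**Theorem 2.** *For the class defined by Assumptions S, T and C,*

$$R_*\asymp R_2\asymp\frac\kappa n+\Big(\frac\rho n\Big)^{4/5},\qquad R_1\asymp\frac\kappa n+\Big(\frac\rho n\Big)^{4/5}+\min\Big\{\Big(\frac\kappa n\Big)^{4/5},\frac\rho p\Big\}.$$

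The term $(\kappa/n)^{4/5}$ is the rate of an ordinary kernel, which treats every edge as varying. The term $\rho/p$ comes from the two-level weights of Section 3. No other weights improve on the better of these two choices.

For bounded $s,d$ and $p=n^a$, the rates are as follows, with logarithms omitted.

| Range of $a$ | $R_*$ | $R_1$ |
|---|---|---|
| $0<a\le1/5$ | $n^{-4/5}$ | $n^{-4(1-a)/5}$ |
| $1/5\le a\le4/9$ | $n^{-(1-a)}$ | $n^{-4(1-a)/5}$ |
| $4/9\le a\le1/2$ | $n^{-(1-a)}$ | $n^{-a}$ |
| $1/2\le a<1$ | $n^{-(1-a)}$ | $n^{-(1-a)}$ |

The ratio $R_1/R_*$ is largest at $a=1/5$, where it is about $n^{4/25}$. In the third row, adding variables lowers the optimal risk, although the loss sums over more entries.

### 4.2 Discrete covariate-dependent underlying graph

Suppose that $n_l$ individuals share the level $z_l$, and that the precision matrices at the other levels are within Frobenius distance $\delta\le1$ of $\Omega(z_l)$ (Assumption D).

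**Theorem 3.** *For the class defined by Assumptions S, T and D,*

$$R_*\asymp R_2\asymp\frac\kappa n+\min\Big\{\delta^2,\frac\rho{n_l}\Big\},\qquad R_1\asymp\frac\kappa n+\min\Big\{\delta^2,\frac\kappa{n_l},\frac\rho{\min(n_l,p)}\Big\}.$$

Take $\delta=1$ and bounded $s,d$. If $p\le\sqrt{n_l}$, the best single weighting has the rate $\kappa/n_l$ of discarding all other levels, however large they are. If $p\ge n_l$, a single weighting attains the unrestricted rate.

### 4.3 Covariate-independent underlying graph

One may hope that the same weights borrow strength when the covariate is irrelevant and stay accurate when it matters. The next result limits this.

**Corollary 1.** *In the setting of Theorem 3, every one-weighting estimator satisfies at least one of the following, for an absolute $c>0$.*

1. *Its maximum risk over the covariate-independent members of the class is at least $c\min\{1,\kappa/n_l\}$.*
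2. *Its maximum risk over the class is at least $c\min\{\delta^2,\rho/p\}$.*

The first bound is the rate of separate estimation, and the second does not involve the sample sizes. So for fixed $p$ and $\delta>0$, a uniformly consistent one-weighting estimator gains at most a constant factor over separate estimation under homogeneity.

This does not contradict Theorem 3 and Corollary 1 of Dasgupta et al. (2023), which compare a weighted divergence divided by $n$ with an unweighted one divided by $n_l$. It shows that their gain cannot carry over to Frobenius error unless the second bound is paid.

### 4.4 Several weightings

Two weightings suffice above because there are only two kinds of entries. Now let the graph be a known matching with $\lfloor n^{1/5}\rfloor$ edges, and let the correlation on edge $j$ have second derivative at most $j^{-5/2}$ (Assumption M).

**Theorem 4.** *For the class defined by Assumption M, every fixed $k\ge1$ and all $n\ge n_0(k)$,*

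$$R_k\asymp_k n^{-\frac45+\frac4{25k}}.$$

*An estimator using $O(\log n)$ weightings has maximum risk $O(n^{-4/5}\log n)$ on the same class.*

## 5 Discussion

For the classes studied here, the shortfall of one weighting comes from information lost in forming the pseudo-likelihood. A better prior, a better kernel or exact posterior computation cannot remove it. When the variation is confined to a block, a second, pooled pseudo-likelihood removes it and still allows individuals to be fitted in parallel.

The lower bounds do not cover weights that depend freely on the responses. Nor do they cover procedures that couple a growing number of local fits. Examples are the group-penalized methods of Section 1.1 and the hyperparameter search of Dasgupta et al. (2023), which sums evidence lower bounds over individuals.

Our upper bounds use combinatorial optimization and known class parameters. In particular, we do not claim that the spike-and-slab W-PL posterior attains the rate $\rho/p$. Theorem 1 needs no relation between $n$ and $p$, but the sharp one-weighting rate in a node-wise loss with $p>n$ remains open.

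# Appendices

## A Assumptions for the theoretical results

**Assumption S (Sizes).** We have $p\ge p_0$ for a large absolute constant $p_0$, $1\le s\le\sqrt p$, $2\le d\le s+1$ and $\kappa\le n$. These imply $\rho\le\kappa$.

**Assumption T (Shared structure).** Each $\Omega(z)$ lies in $\mathcal P$ and has at most $s$ nonzero off-diagonal entries per row. There is an unknown set $\mathcal B$ of $d$ variables such that $\Omega_{jj'}(z)$ is constant in $z$ unless $j,j'\in\mathcal B$.

**Assumption C (Continuous covariate).** We have $z_i=i/n$ and $z_l\in[1/4,3/4]$. The function $\Omega$ is twice continuously differentiable on $[0,1]$, with $\|\dot\Omega\|_F\le1$ and $\|\ddot\Omega\|_F\le1$.

**Assumption D (Discrete covariate).** The $z_i$ are fixed labels, of which $n_l$ equal $z_l$. For a given $\delta\in[0,1]$, every level satisfies $\|\Omega(z)-\Omega(z_l)\|_F\le\delta$.

**Assumption M (Unequal curvature).** We have $z_i=i/n$, $z_l\in[1/4,3/4]$ and $p=2r$ with $r=\lfloor n^{1/5}\rfloor$. The matrix $\Sigma(z)$ has $r$ diagonal blocks of size two and is zero elsewhere. Block $j$ has unit diagonal and off-diagonal entry $\theta_j\in C^2[0,1]$, with $|\theta_j|\le1/2$ and $|\ddot\theta_j|\le j^{-5/2}$.

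## B Proofs of main theorems

**Notations.** A function of $z$ is identified with its vector of values at the design points. The set $\mathcal P$ is convex and closed under inversion, and inversion is $4$-Lipschitz on it in Frobenius norm. We use three standard facts.

* If $X$ is Gaussian with covariance of norm at most $2$, $F$ is smooth and $q\ge2$, then $\|F(X)-\mathbf EF(X)\|_{L^q}\le C\sqrt q\,\big\|\|\nabla F(X)\|_2\big\|_{L^q}$ (Pisier, 1986).
* If the $Y_i$ are independent and centered with bounded sub-exponential norms, then $|\sum c_iY_i|\le C(\|c\|_2\sqrt t+\|c\|_\infty t)$ with probability at least $1-2e^{-t}$ (Bernstein's inequality).
* The unit sphere of $\mathbb R^m$ has an $\eta$-net with at most $(1+2/\eta)^m$ points.

The last two facts and the Davis–Kahan theorem are in Vershynin (2018).

### B.1 Proof of Theorem 1

The score is the Gaussian divergence of a vector field. We replace that field by a smaller one that moves $S$ in the same way. Representing the information in a statistic through a vector field is a known device; see Gobet (2001) and Ball et al. (2003). The work lies in choosing a field that can be controlled for all weights.

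*Step 0: the full data.* Fix $t$, and from now on write $\Sigma_i$ and $\Omega_i$ for the covariance and precision at $t$. For a smooth field $V=(V_1,\dots,V_n)$ whose components and derivatives grow polynomially, put

$$\mathcal D(V)=\sum_i\big(x_i^{\mathsf T}\Omega_iV_i-\operatorname{div}_{x_i}V_i\big).$$

Integration by parts gives $\mathbf E_t\langle V,\nabla\psi\rangle=\mathbf E_t\{\psi\mathcal D(V)\}$ for smooth $\psi$ of the same growth. In particular $\mathbf E_t\mathcal D(V)=0$.

Let $A_i=f_i\Delta\Omega_i/2$ and $V_i^0=A_ix_i$. Then $\mathcal D(V^0)$ is the score in $t$, and Hölder's inequality gives

$$\Big|\frac d{dt}\mathbf E_t\psi\Big|\le(\mathbf E_t\psi)^{1-1/q}\,\|\mathcal D(V^0)\|_{L^q}.\tag{3}$$

If the last factor is at most $K$ for all $t$, then $(\mathbf E_t\psi)^{1/q}$ is $K/q$-Lipschitz.

The gradient of $\mathcal D(V^0)$ is the Gaussian vector $(f_i\Omega_i\Delta\Omega_ix_i)_i$. Its length has $L^q$ norm at most $C\|\Delta\|_F(\|f\|_2+\sqrt q\|f\|_\infty)$. Pisier's inequality now proves the assertion for the full data.

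*Step 1: normalizing the weights.* Put $N=128kp$. If $n<kN+k$, Step 0 gives (2) with $U=0$. So assume $n\ge kN+k$.

It suffices to treat smooth compactly supported $\psi$, and weights of which any $k$ are linearly independent. Indeed, arbitrary weights are limits of such weights, and the matrices $U$ converge along a subsequence. Inequality (2) passes to the limit by dominated convergence, and then to measurable $\psi$ by $L^1$ approximation.

We use an M-estimate of scatter, as in Kent and Tyler (1991). For positive definite $k\times k$ matrices $M$, let

$$\Phi(M)=\sum_i\log(1+w_i^{\mathsf T}Mw_i)-N\log\det M.$$

By compactness there is $c>0$, depending on the weights, such that every unit vector $v$ satisfies $(w_i^{\mathsf T}v)^2\ge c$ for at least $n-k+1$ indices. In terms of the extreme eigenvalues of $M$,

$$\Phi(M)\ge(n-k+1)\log(1+c\lambda_{\max})-kN\log\lambda_{\max}+N\log(\lambda_{\max}/\lambda_{\min}).$$

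Since $n-k+1>kN$, a minimizer exists. It satisfies $\sum_iw_iw_i^{\mathsf T}/(1+w_i^{\mathsf T}Mw_i)=NM^{-1}$.

Replace $w_i$ by $M^{1/2}w_i$, which transforms $S$ invertibly, and define

$$v_i=\frac{w_i}{(1+\|w_i\|_2^2)^{1/2}},\qquad \ell_i=\|v_i\|_2^2,\qquad u_i=(1-\ell_i)w_i.$$

Then

$$\sum_iv_iv_i^{\mathsf T}=N\mathbb I,\qquad \ell_i\le1,\qquad\sum_i\ell_i=kN,\qquad u_iu_i^{\mathsf T}\preceq u_iw_i^{\mathsf T}=v_iv_i^{\mathsf T}.\tag{4}$$

Thus $U=N^{-1/2}(u_1,\dots,u_n)$ has $\|U\|_2\le1$.

*Step 2: a smaller field.* For $0<\epsilon\le1$, set

$$G=\sum_iA_ix_i(u_i\otimes x_i)^{\mathsf T},\qquad H=\epsilon\mathbb I+\sum_i(v_i\otimes x_i)(v_i\otimes x_i)^{\mathsf T},\qquad B=GH^{-1},$$

$$V_i=\ell_iA_ix_i+B(u_i\otimes x_i).$$

By (4) and the definition of $u_i$,

$$\sum_iV_i(w_i\otimes x_i)^{\mathsf T}=\sum_iV_i^0(w_i\otimes x_i)^{\mathsf T}-\epsilon B.$$

The derivative of $S_a$ along $V$ is the $a$-th block of the left side plus its transpose. Hence

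$$\frac d{dt}\mathbf E_t\psi=\mathbf E_t\{\psi\mathcal D(V)\}+O(\epsilon\,\mathbf E_t\|B\|_F),$$

with an implied constant depending on $\psi$. We show that $\mathbf E_t\|B\|_F$ is bounded in $\epsilon$, and that uniformly in $\epsilon$ and $t$,

$$\|\mathcal D(V)\|_{L^q}\le C_k\sqrt{qp}\,\gamma\|\Delta\|_F,\qquad\gamma=\|f\|_\infty+\|Uf\|_2/\sqrt p.\tag{5}$$

Since $p\gamma^2\le2\mathcal I(f)$, letting $\epsilon\to0$ and arguing as in (3) then proves (2).

*Step 3: the divergence.* Write $G_a$, $B_a$ and $H^{ab}$ for the $p\times p$ blocks of $G$, $B$ and $H^{-1}$. Put

$$Z_i=x_ix_i^{\mathsf T}-\Sigma_i,\qquad F_{ia}=u_{ia}A_i-v_{ia}\sum_cv_{ic}B_c.$$

For a derivative in $x_i$, the identity $\partial B=(\partial G-B\,\partial H)H^{-1}$ gives $\partial B_b=\sum_aF_{ia}\,\partial(x_ix_i^{\mathsf T})H^{ab}$. For fixed $F$ and $\xi$ we have $\operatorname{div}_x(Fxx^{\mathsf T}\xi)=\operatorname{tr}(F)x^{\mathsf T}\xi+\xi^{\mathsf T}Fx$. Therefore

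$$\begin{aligned}\mathcal D(V)={}&\frac12\operatorname{tr}\Big(\Delta\sum_i\ell_if_i\Omega_iZ_i\Omega_i\Big)+\sum_b\operatorname{tr}\Big(B_b\sum_iu_{ib}Z_i\Omega_i\Big)\\&-\sum_{i,a,b}u_{ib}\operatorname{tr}(F_{ia})\,x_i^{\mathsf T}H^{ab}x_i-\sum_{i,a,b}u_{ib}\,x_i^{\mathsf T}H^{ba}F_{ia}x_i .\end{aligned}\tag{6}$$

We use the norm $[\,\cdot\,]$ and the basic matrices of Lemma C.1. We have

$$G_a=\frac12\Delta\Big\{\sum_if_iu_{ia}\Omega_iZ_i+\sqrt N(Uf)_a\mathbb I\Big\}.$$

So $B_b=\sum_aG_aH^{ab}$ equals $\gamma\Delta$ times a linear combination of products of at most two basic matrices. The number of terms and the coefficients are bounded by $C_k$. By Lemma C.1, $\mathbf E_t\|B\|_F$ is bounded in $\epsilon$.

Substitute this into (6), and use $|\operatorname{tr}A_i|\le\gamma\sqrt p\|\Delta\|_F$ and $|u_{ia}|,|v_{ia}|\le\sqrt{\ell_i}$. The terms are combinations, bounded in the same way, of the following expressions.

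* The first two terms give $\gamma p\operatorname{tr}(\Delta M)$.
* The third gives $\gamma\sqrt p\|\Delta\|_F\operatorname{tr}M$ from the first part of $F_{ia}$, and $\gamma\operatorname{tr}(\Delta M)\operatorname{tr}M'$ from the second part.
* The fourth gives $\gamma\operatorname{tr}(\Delta M)$.

Here $M$ and $M'$ are products of basic matrices, with at most four factors in each expression. The definition of $[\,\cdot\,]$ gives

$$|\operatorname{tr}(\Delta M)|\le\sqrt p\|\Delta\|_F[M],\qquad\|\nabla\operatorname{tr}(\Delta M)\|_2\le\|\Delta\|_F[M]/\sqrt p,$$

$$|\operatorname{tr}M|\le p[M],\qquad\|\nabla\operatorname{tr}M\|_2\le[M].$$

Each expression therefore has gradient of length at most $2\gamma\sqrt p\|\Delta\|_F$ times a product of at most four norms of basic matrices. As $q\le p$, Lemma C.1 and the inequalities of Hölder and Pisier give (5). ∎

### B.2 Proof of Theorems 2 and 3 and Corollary 1

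*Lower bounds.* We choose a function $g$ with $0\le g\le1$, $g(z_l)=1$ and $\|g\|_2^2\le m$, together with an amplitude $b$.

* Under Assumption D, take $g=1\{z=z_l\}$, $m=n_l$ and $b=c\delta$.
* Under Assumption C, fix a smooth $\varphi:\mathbb R\to[0,1]$ supported on $[-1,1]$ with $\varphi(0)=1$. For $h\in[1/n,1]$, take $g(z)=\varphi((z-z_l)/h)$, $m=3nh$ and $b=ch^2$.

For $|t|\le1/2$, the function $f=(g-t)/(1-t)$ has $f(z_l)=1$ and $|f|\le3$. If $c$ is small, the models $\Sigma(z)=\mathbb I+f(z)\Gamma$ of Lemma C.2(b) belong to the class. Indeed, their precision matrices equal the identity outside one block and have degree at most $d-1\le s$. Assumption D follows from the Lipschitz property of inversion. Assumption C follows from $|\dot f|\lesssim h^{-1}$, $|\ddot f|\lesssim h^{-2}$ and

$$\dot\Omega=-\Omega\dot\Sigma\Omega,\qquad\ddot\Omega=2\Omega\dot\Sigma\Omega\dot\Sigma\Omega-\Omega\ddot\Sigma\Omega.$$

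For unrestricted estimators, take $t=0$. Then $\mathcal I(\mathbf 1)\le3n$ and $\mathcal I(g)\le m+2\log p$. Since $\rho\ge2\log p$, Lemma C.2 yields

$$R_*\gtrsim\kappa/n+\min\{b^2,\rho/m\}.\tag{7}$$

For one weighting, $U$ is a row vector, and there are two cases.

If $|U\mathbf 1|^2\le4m$, then $\mathcal I(\mathbf 1)\le4m+p$. Since $\kappa\ge p$, Lemma C.2(a) gives risk $\gtrsim\min\{1,\kappa/m\}$ over the covariate-independent models.

Otherwise, take $t=Ug/U\mathbf 1$. Then $|t|\le1/2$ because $|Ug|\le\sqrt m$. Moreover $Uf=0$, so $\mathcal I(f)\le9p$. Lemma C.2(b) gives risk $\gtrsim\min\{b^2,\rho/p\}$.

This dichotomy proves Corollary 1. It also gives

$$R_1\gtrsim\min\{b^2,\kappa/m,\rho/p\}.\tag{8}$$

Since $R_1\ge R_2\ge R_*$, bounds (7) and (8) give the lower bounds of Theorem 3. For Theorem 2, use $h=(\rho/n)^{1/5}$ in (7) and $h=(\kappa/n)^{1/5}$ in (8).

*Upper bounds.* We apply Lemma C.3. Under Assumption C we have $\|\ddot\Sigma\|_F\le20$. For each $\mu\in[1,n]$ there is a window $W$, symmetric about $l$, with $c\mu\le|W|\le\mu$. The linear Taylor term cancels, so its bias satisfies $b_W\lesssim(\mu/n)^2$.

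Part (b) with $\mu=n^{4/5}\rho^{1/5}$ bounds $R_2$. Part (a) with $\mu=n^{4/5}\kappa^{1/5}$ gives $R_1\lesssim(\kappa/n)^{4/5}$. Part (c) with $\mu=\min\{c_0p,n^{4/5}\rho^{1/5}\}$ gives $R_1\lesssim\kappa/n+(\rho/n)^{4/5}+\rho/p$. This proves Theorem 2.

Under Assumption D, part (a) with all individuals gives $R_1\lesssim\kappa/n+\delta^2$. Subsets of the level $z_l$ have no bias. Parts (a) and (b) with the whole level give $R_1\lesssim\kappa/n_l$ and $R_2\lesssim\kappa/n+\rho/n_l$. Part (c) with $\min\{n_l,\lfloor c_0p\rfloor\}$ members of the level gives $R_1\lesssim\kappa/n+\rho/\min(n_l,p)$. This proves Theorem 3. ∎

### B.3 Proof of Theorem 4

Put $\Lambda=r^{1/k}$ and $h_a=\Lambda^{a-4/5}/r$ for $a=0,\dots,k$. Since $n\asymp r^5$, the claimed rate is $\Lambda^{4/5}/r^4$.

*Upper bounds.* Estimate $\theta_j(z_l)$ by the corresponding entry of the sample covariance over $|z_i-z_l|\le h$, clipped to $[-1/2,1/2]$. For $1/n\le h<1/4$, the mean squared error is $O(1/(nh)+j^{-5}h^4)$. Inverting the estimated covariance changes the total loss by a constant factor.

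For $a=1,\dots,k$, use $h_a$ on the edges $\Lambda^{a-1}\le j\le\Lambda^a$. Their total error is of order at most

$$\frac{\Lambda^a}{nh_a}+\frac{h_a^4}{\Lambda^{4(a-1)}}\asymp\frac{\Lambda^{4/5}}{r^4}.$$

Alternatively, use a dyadic $h\in[j/(10r),j/(5r)]$ for edge $j$. This needs $O(\log n)$ windows and has total error $O(r^{-4}\sum_jj^{-1})=O(n^{-4/5}\log n)$.

*Lower bound.* Let $g_b(z)=\varphi((z-z_l)/h_b)$ for $1\le b\le k$, and let $g_{k+1}\equiv1$. As $U$ has $k$ rows, there are coefficients $c_1,\dots,c_{k+1}$, not all zero, with $U\sum_bc_bg_b=0$.

Choose $a$ to maximize $|\sum_{b\ge a}c_b|$, and rescale so that this sum equals $1$. Each $c_b$ is a difference of two such sums, so $|c_b|\le2$. Put $f=\sum_{b\ge a}c_bg_b$. Then $f(z_l)=1$ and $|f|\le2(k+1)$. Also $|\ddot f|\le C_kh_a^{-2}$ if $a\le k$, and $\ddot f=0$ if $a=k+1$.

On the other hand, $Uf=-U\sum_{b<a}c_bg_b$ involves only the narrower bumps. Since $p\lesssim nh_0$,

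$$\mathcal I(f)\le C_knh_{a-1}.$$

Let $\eta^2=c/(nh_{a-1})$ for a small $c$ depending on $k$. Take $\theta_j\in\{0,\eta f\}$ for $j\le\Lambda^{a-1}$, and $\theta_j=0$ otherwise. These models satisfy Assumption M, because $nh_{a-1}h_a^4\ge\Lambda^{5(a-1)}$ for $a\le k$.

By Theorem 1 with $q=2$, switching one $\theta_j$ changes the law of $S$ by at most $1/2$ in total variation. Under the uniform prior, every rule therefore misidentifies each of these $\theta_j$ with probability at least $1/4$, as in Assouad's lemma.

Given $\hat\Omega$, project it onto $\mathcal P$, invert, and round the relevant entries to $\{0,\eta\}$. The truncated loss is at least a constant times $\eta^2$ times the number of mistakes, since $\Lambda^{a-1}\eta^2\le1$. Hence $R_k\gtrsim\Lambda^{a-1}\eta^2\asymp_k\Lambda^{4/5}/r^4$. ∎

## C Auxiliary results

For a smooth matrix-valued function $M$ of $(x_1,\dots,x_n)$, define

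$$[M]=\|M\|_2+\sqrt p\sup_{\|h\|_2=1}\|\partial_hM\|_F.$$

This quantity is subadditive and submultiplicative, and it does not increase on passing to a block.

**Lemma C.1.** *In the setting of Section B.1, let $c_i$ be deterministic scalars and $D_i,D_i'$ deterministic $p\times p$ matrices of operator norm at most $2$. Call the following matrices basic:*

1. *$p^{-1}\sum_ic_iD_iZ_iD_i'$, where $|c_i|\le\sqrt{\ell_i}$;*
2. *$p^{-1}\sum_ic_iD_ix_ix_i^{\mathsf T}D_i'$, where $|c_i|\le\ell_i$;*
3. *$pH^{ab}$.*

*Every basic matrix satisfies $\|[M]\|_{L^{4p}}\le C_k$, uniformly in $\epsilon$.*

*Proof.* For the first type, $\|c\|_2^2\le kN$ and $\|c\|_\infty\le1$. Apply Bernstein's inequality to the bilinear form on a pair of $1/4$-nets. This gives $\|M\|_2\le C_k(1+t/p)$ with probability at least $1-2e^{-t}$. The second type differs from one of the first type by a mean of norm at most $8kN/p$, so it obeys the same bound.

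For both types, $\partial_hM=p^{-1}\sum_ic_iD_i(h_ix_i^{\mathsf T}+x_ih_i^{\mathsf T})D_i'$. Writing the first half as a product of two matrices gives

$$\Big\|\sum_ic_iD_ih_ix_i^{\mathsf T}D_i'\Big\|_F\le2\|h\|_2\Big\|\sum_ic_i^2D_i'^{\mathsf T}x_ix_i^{\mathsf T}D_i'\Big\|_2^{1/2}.$$

The last sum is $p$ times a matrix of the second type, and the other half is treated in the same way. Hence $\|[M]\|_{L^{8p}}\le C_k$ for these two types. The same follows for $H/p$.

For the third type, put $Y=\|pH^{-1}\|_2$. Then $[pH^{-1}]\le Y+Y^2[H/p]$, so it suffices to bound $Y$ in $L^{16p}$.

Let $H_0=H-\epsilon\mathbb I$. For a unit vector $\xi=(\xi_1,\dots,\xi_k)\in\mathbb R^{kp}$, set $b_i=\|\sum_av_{ia}\xi_a\|_2^2$. By (4), $b_i\le1$ and $\sum b_i=N$. Moreover $\xi^{\mathsf T}H_0\xi\ge\frac12\sum b_ig_i^2$ for independent standard normal $g_i$. By concavity of the logarithm,

$$\mathbf Ee^{-\lambda\sum b_ig_i^2}=\prod_i(1+2\lambda b_i)^{-1/2}\le(1+2\lambda)^{-N/2}.$$

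Taking $\lambda=1/(4\eta)$ gives $P(\xi^{\mathsf T}H_0\xi\le\eta N)\le(2e\eta)^{N/2}$.

If this event fails at every point of an $\eta/2$-net and $\|H_0\|_2\le N/\eta$, then $\lambda_{\min}(H_0)^{1/2}\ge\sqrt{\eta N}/2$. For small $\eta$, the tail bound for the second type therefore gives

$$P\{\lambda_{\min}(H_0)<\eta N/4\}\le(5/\eta)^{kp}(2e\eta)^{N/2}+2k^2e^{-c_kN/\eta}\le(C_k\eta)^{N/4}.$$

Integrating shows that $\|Y\|_{L^{N/8}}\le C_k$, and $N/8\ge16p$. ∎

**Lemma C.2.** *Let Assumption S hold. Consider a one-weighting estimator with $\mathcal I$ as in (2), or an unrestricted estimator with $\mathcal I(f)=\|f\|_2^2+2\log p\,\|f\|_\infty^2$.*

*(a) Its maximum risk over the constant functions $\Omega$ satisfying Assumption T is $\gtrsim\min\{1,\kappa/\mathcal I(\mathbf 1)\}$.*

*(b) Let $f(z_l)=1$, $|f|\le3$ and $0\le b\le1$. Consider the models $\Sigma(z)=\mathbb I+f(z)\Gamma$, where $\Gamma$ is symmetric, is supported on some $d\times d$ principal block, and has $\|\Gamma\|_F\le b/6$. Its maximum risk over these models is $\gtrsim\min\{b^2,\rho/\mathcal I(f)\}$.*

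*Proof.* In case (a), set $f=\mathbf 1$ and $b=1$. In case (b), we may assume $b>0$.

Fix $\nu\le p$ vertices and an integer $1\le r\le\min\{\nu s/8,\nu^2/200\}$. Let $\mathrm G$ be uniform among the graphs on these vertices with $r$ edges and maximum degree at most $s$. Let $A_{\mathrm G}$ be its adjacency matrix. Put

$$q=\log\frac{\nu^2}{5r}\in[2,2\log p],\qquad\eta^2=c\min\Big\{\frac{b^2}r,\frac q{\mathcal I(f)}\Big\}.$$

In case (a) take $\Omega\equiv\mathbb I+\eta A_{\mathrm G}$, and in case (b) take $\Gamma=\eta A_{\mathrm G}$. Deleting an edge changes $\Sigma(z_i)$ by $f_i\Delta$ with $\|\Delta\|_F\le4\sqrt2\eta$. For small $c$, the right side of (2) is then at most $1/4$.

Project $\hat\Omega$ onto $\mathcal P$, and invert it in case (b). Let $\hat{\mathrm G}$ consist of the $r$ pairs with the largest off-diagonal entries. Match each missed edge with a falsely selected pair. Their estimates $y\le y'$ satisfy $(y-\eta)^2+y'^2\ge\eta^2/2$. Since $r\eta^2\le1$, the truncated loss is at least $\eta^2|\mathrm G\setminus\hat{\mathrm G}|/32$.

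Let $\alpha$ be a uniformly chosen edge of $\mathrm G$, and let $\mathrm G'=\mathrm G-\alpha$. Given $\mathrm G'$, the edge $\alpha$ is uniform over the non-edges joining two vertices of degree less than $s$. At most $2r/s\le\nu/4$ vertices have degree $s$, and $\nu\ge15$. So there are at least $\nu^2/4-r\ge\nu^2/5$ candidates.

Under the model indexed by $\mathrm G'$, the average over candidates of $P(\alpha\in\hat{\mathrm G})$ is at most $5r/\nu^2=e^{-q}$. By Theorem 1 and Minkowski's inequality, the average of $P_{\mathrm G'+\alpha}(\alpha\in\hat{\mathrm G})$ is at most $(e^{-1}+1/4)^q<1/2$. The Bayes risk is therefore at least

$$r\eta^2/64\gtrsim\min\{b^2,rq/\mathcal I(f)\}.$$

For (a), take $(\nu,r)=(p,\lfloor ps/8\rfloor)$, which gives $rq\gtrsim\kappa$. For (b), the choice $(p,\lfloor d/2\rfloor)$ gives $rq\gtrsim d\log p$. If $d\ge15$, the choice $(d,\lfloor d^2/200\rfloor)$ gives $rq\gtrsim d^2$. In both choices the edges touch at most $d$ vertices, and the better one gives $rq\gtrsim\rho$. ∎

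For a set $W$ of individuals, write

$$\hat\Sigma_W=\frac1{|W|}\sum_{i\in W}x_ix_i^{\mathsf T},\qquad\Sigma_W=\mathbf E\hat\Sigma_W,\qquad b_W=\|\Sigma_W-\Sigma(z_l)\|_F.$$

**Lemma C.3.** *Let Assumptions S and T hold, and let $|W|=m$.*

*(a) An estimator based on $\hat\Sigma_W$ has risk $\lesssim\kappa/m+b_W^2$.*

*(b) An estimator based on $\hat\Sigma_W$ and $\hat\Sigma_{\{1,\dots,n\}}$ has risk $\lesssim\kappa/n+\rho/m+b_W^2$.*

*(c) There is an absolute $c_0>0$ such that, if $m\le c_0p$, the bound in (b) is attained from the single weighting $w_i=1$ for $i\in W$ and $w_i=n^{-3}$ otherwise.*

Part (c) recovers a matrix with sparse inverse from a two-sided compression. Dasarathy et al. (2013) studied such recovery for sparse matrices and a designed sketch. Here the sketch is supplied by the heavily weighted observations.

*Proof.* We first record two facts about an arbitrary set $L$ of individuals.

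For $j\notin\mathcal B$, the $j$-th row $\omega_j$ of $\Omega(z)$ is constant. Averaging the identity $\omega_j\Sigma(z_i)=e_j^{\mathsf T}$ shows that $\omega_j$ is also the $j$-th row of $\Sigma_L^{-1}$. So $\Sigma_L^{-1}$ agrees with $\Omega(z_l)$ outside $\mathcal B\times\mathcal B$. In particular, $\Sigma_L$ lies in the set $\mathcal S$ of matrices in $\mathcal P$ whose inverses have at most $3s$ nonzero entries per row.

Next let $Z=\hat\Sigma_L-\Sigma_L$. Let $\mathcal L$ be a union of at most $e^t$ linear spaces of symmetric matrices, each of dimension at most $t$, where $t\ge1$. For $\|A\|_F\le1$, the variable $|L|\langle A,Z\rangle$ is a sum of independent centered $\chi_1^2$ variables with coefficients bounded by $2$ and squared sum at most $4|L|$. Bernstein's inequality and nets give

$$\mathbf E\sup_{A\in\mathcal L,\ \|A\|_F\le1}\langle A,Z\rangle^2\lesssim\frac t{|L|}+\frac{t^2}{|L|^2},\qquad\mathbf E\|Z\|_2^2\lesssim\frac p{|L|}+\frac{p^2}{|L|^2}.\tag{9}$$

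*Step 1: the pooled fit.* Let $Q$ be an orthogonal projection independent of $Z$. Let $\tilde\Sigma$ minimize $\|Q(\hat\Sigma_L-\Sigma)Q\|_F^2$ over $\Sigma\in\mathcal S$, up to an additive error $O(1/n)$. Consider the event

$$\|Z\|_2\le\tfrac1{128},\qquad\|Q(\Sigma-\Sigma_L)Q\|_F\ge\tfrac12\|\Sigma-\Sigma_L\|_F\quad\text{for all }\Sigma\in\mathcal S.\tag{10}$$

By (9), the first condition fails with probability $O(p/|L|)$.

Put $D=\tilde\Sigma-\Sigma_L$ and $\Delta=\Sigma_L^{-1}-\tilde\Sigma^{-1}$. Then $\Delta$ has at most $6s$ nonzero entries per row, $\|\Delta\|_F\le4\|D\|_F$, and

$$D=\Sigma_L\Delta\tilde\Sigma=\Sigma_L\Delta\Sigma_L+\Sigma_L\Delta D.$$

The last term has nuclear norm at most $8\|D\|_F^2$. On the event (10), comparing $\tilde\Sigma$ with $\Sigma_L$ gives

$$\tfrac14\|D\|_F^2\le2\langle Z,QDQ\rangle+O(1/n)\le32\xi\|D\|_F+16\|Z\|_2\|D\|_F^2+O(1/n).$$

Here $\xi$ is the supremum of $|\langle A,Z\rangle|$ over matrices $A=Q\Sigma_L\Delta'\Sigma_LQ$ with $\|A\|_F\le1$, where $\Delta'$ is symmetric with at most $6s$ nonzero entries per row. Thus $\|D\|_F^2\lesssim\xi^2+1/n$ on (10). Conditionally on $Q$, (9) applies with $t\lesssim\kappa$, so $\mathbf E\min\{1,\xi^2\}\lesssim\kappa/|L|$.

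Taking $L=W$, $Q=\mathbb I$ and $\hat\Omega=\tilde\Sigma^{-1}$ proves (a).

*Step 2: the local correction.* Let $\hat\Omega$ minimize $\operatorname{tr}(\Theta\hat\Sigma_W)-\log\det\Theta$, up to $O(1/n)$. The minimum is over symmetric $\Theta$ with eigenvalues in $[1/4,4]$ that agree with $\tilde\Sigma^{-1}$ outside some $d\times d$ principal block.

Put $\Theta_0=\tilde\Sigma^{-1}+\Sigma_W^{-1}-\Sigma_L^{-1}=\Sigma_W^{-1}-\Delta$. If $\|\Delta\|_F\le1/4$, then $\Theta_0$ is feasible and $\|\Theta_0^{-1}-\Sigma_W\|_F\le8\|\Delta\|_F$. Strong convexity gives

$$\tfrac1{32}\|\hat\Omega-\Theta_0\|_F^2\le(\xi'+8\|\Delta\|_F)\|\hat\Omega-\Theta_0\|_F+O(1/n),$$

where $\xi'$ is the largest Frobenius norm of a $2d\times2d$ principal block of $\hat\Sigma_W-\Sigma_W$. Whether or not $\|\Delta\|_F\le1/4$, it follows that

$$\min\{1,\|\hat\Omega-\Omega(z_l)\|_F^2\}\lesssim\min\{1,\xi'^2\}+\min\{1,\|D\|_F^2\}+b_W^2+1/n.$$

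By (9) with $t\lesssim\rho$, the first term on the right has mean $O(\rho/m)$. No independence between the two steps is needed. Taking $L=\{1,\dots,n\}$ and $Q=\mathbb I$ proves (b).

*Step 3: both fits from one weighting.* Let $L$ be the complement of $W$, so that $|L|\ge n/2$. Let $X$ be the $m\times p$ matrix with rows $x_i^{\mathsf T}$, $i\in W$. Let $\Pi$ project onto its row space, and put $Q=\mathbb I-\Pi$. This projection is independent of $Z$.

For small $c_0$, with probability at least $1-Ce^{-cp}$,

$$\frac p4\mathbb I\preceq XX^{\mathsf T}\preceq\frac{9p}4\mathbb I,\qquad\|X\Sigma_Lv\|_2\le\frac{\sqrt p}{64}\|v\|_2\quad\text{for all $6s$-sparse }v.\tag{11}$$

For the first assertion, fix a unit $a\in\mathbb R^m$. The variable $\|X^{\mathsf T}a\|_2^2$ has mean in $[p/2,2p]$, and it deviates from its mean by more than $p/8$ with probability at most $2e^{-cp}$. Now use a $1/4$-net of size $9^m$. For the second, $\|X\Sigma_Lv\|_2^2$ is dominated by $8\chi_m^2$ for each unit $v$. The $1/2$-nets of all supports contain at most $(5p)^{6s}=e^{o(p)}$ points in total, so a union bound applies.

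By (11), $\|\Pi\Sigma_Lv\|_2\le\|v\|_2/32$ for $6s$-sparse $v$. For $\Sigma\in\mathcal S$, write $E=\Sigma-\Sigma_L=\Sigma_L(\Sigma_L^{-1}-\Sigma^{-1})\Sigma$. Applying the last bound to each column of $\Sigma_L^{-1}-\Sigma^{-1}$ gives $\|\Pi E\|_F\le\|E\|_F/4$. Hence

$$\|QEQ\|_F\ge\|E\|_F-2\|\Pi E\|_F\ge\|E\|_F/2,$$

which is the second condition in (10).

It remains to compute both fits from $S=X^{\mathsf T}X+n^{-3}|L|\hat\Sigma_L$. On (10) and (11), the second summand has norm $O(n^{-2})$. Let $\hat Q$ project onto the eigenvectors of the $p-m$ smallest eigenvalues of $S$. The Davis–Kahan theorem gives $\|\hat Q-Q\|_2\lesssim n^{-2}/p$. Since $X\hat Q=X(\hat Q-Q)$, we have in operator norm

$$\frac Sm=\hat\Sigma_W+O(n^{-2}),\qquad\frac{n^3}{|L|}\hat QS\hat Q=Q\hat\Sigma_LQ+O(n^{-2}).$$

Substitute these two matrices and $\hat Q$ into the criteria of Steps 1 and 2. Each criterion changes uniformly by $O(pn^{-2})=O(1/n)$, which those steps allow. The exceptional events contribute $O(p/n+e^{-cp})\lesssim\kappa/n+\rho/m$ to the risk. This proves (c). ∎
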